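# Moderate Deviations in Channel Coding at Zero Dispersion: The Exact Constant for Channels of Finite Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moderate deviation principle of Altuğ and Wagner requires the channel dispersion to be positive. We treat discrete memoryless channels with positive capacity $\mathrm C$ and zero dispersion, at rates $\mathrm C-\epsilon_n$ with $\epsilon_n\to0$ and $n\epsilon_n\to\infty$. Under a single-letter condition that we call finite depth, the least error probability is $\exp\{-(1+o(1))n\epsilon_n\}$. This proves a conjecture of Altuğ and Wagner for these channels. It also completes their theorem for all channels whose zero-error capacity vanishes and for all channels with a unique capacity-achieving input distribution. For zero-dispersion channels of infinite depth we settle only the order: the exponent is $\Theta(n\epsilon_n)$ along all such sequences if and only if the zero-error capacity is less than $\mathrm C$.

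## I. INTRODUCTION

Suppose that a discrete memoryless channel $W$ is used at rate $\mathrm C-\epsilon_n$, where the gap $\epsilon_n$ to capacity vanishes as the block length $n$ grows. How small can the error probability be? Altuğ and Wagner [1] showed that if the dispersion $\sigma^2(W)$ is positive and $\epsilon_n\sqrt n\to\infty$, then the answer is

$$\exp\left\{-(1+o(1))\frac{n\epsilon_n^2}{2\sigma^2(W)}\right\}.\tag{1}$$

This paper concerns the channels that their theorem leaves out.

Formula (1) links the normal approximation [2], [3] to error exponents. Polyanskiy and Verdú [4] gave another proof and showed that its scaling fails when $\sigma^2(W)=0$. Yavas, Kostina and Effros [5] obtained third-order refinements for nonsingular channels with positive dispersion, and classical-quantum versions appear in [6], [7]. At zero dispersion and a fixed error probability below $1/2$, the logarithm of the largest code size is $n\mathrm C+O(1)$; see [8]. For vanishing error probability, it was conjectured in [1, Remark 2.1] that the logarithm of the error probability, divided by $n\epsilon_n$, has a finite limit.

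The difficulty lies in the converse. At zero dispersion the random coding exponent equals $\mathrm C-R$, while the sphere-packing exponent is infinite at every $R<\mathrm C$. Thus all rates of interest lie below the critical rate, and the converse method of [1] gives no information. The straight-line method of Shannon, Gallager and Berlekamp [10] applies, but it generally leaves a constant factor in the exponent. Sharper bounds below the critical rate have been derived from distance distributions for particular channels. Examples are the work of Litsyn [11] and Barg and McGregor [12] on the binary symmetric channel, and that of Dalai and Polyanskiy [13] on typewriter channels, which have zero dispersion at crossover probability $1/2$.

We show that the conjectured limit exists and equals $-1$ for every zero-dispersion channel with $\mathrm C>0$ and *finite depth*. Depth is computed from $W$ and its optimal output distribution by linear programming, and no symmetry is required. The result gives a complete moderate deviations theorem, with no dispersion assumption, for channels whose zero-error capacity $\mathrm C_0$ vanishes and for channels with a unique capacity-achieving input distribution. For a general zero-dispersion channel, the conjectured order is correct exactly when $\mathrm C_0<\mathrm C$. We do not prove that the limit exists for channels of infinite depth with $\mathrm C_0<\mathrm C$.

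The main new ingredient is Lemma 3.1. It applies a second moment argument to a signed function on output sequences, built so that codewords that cannot be confused contribute no cross terms. The argument has roots in Johnson's double counting [14] and in the positive semidefinite methods of Delsarte [15] and Lovász [16]. It bounds the error probability directly, without passing through a distance distribution.

Section II contains the definitions, the results and some auxiliary lemmas. Section III proves the results, and the appendices prove the auxiliary lemmas.

**Notation:** The alphabets $\mathcal X$ and $\mathcal Y$ are finite, vectors are in boldface, and logarithms are natural. We write $\mathcal P(\mathcal X)$ for the distributions on $\mathcal X$ and $\mathcal S(P)$ for the support of $P$. For $T\subset\{1,\dots,n\}$, $\mathbf y_T$ is the restriction of $\mathbf y$ to $T$. The indicator of a set $G$ is $\mathbf 1_G$. In the proofs, constants, including those in $O(\cdot)$, depend only on $W$.

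## II. DEFINITIONS, STATEMENT OF THE MAIN RESULT AND THE AUXILIARY RESULTS

### A. Definitions

Throughout, $W$ has capacity $\mathrm C>0$ and, without loss of generality, no all-zero column. Put $W_x:=W(\cdot|x)$ and $S_x:=\mathcal S(W_x)$. The capacity-achieving output distribution $Q$ is unique, has full support, and satisfies $\mathrm D(W_x\|Q)\le\mathrm C$ for all $x$ [9, Sec. 4.5]. The dispersion is

$$\sigma^2(W):=\min_{P:\,\mathrm I(P;W)=\mathrm C}\mathrm{Var}_{P\times W}\left[\log\frac{W(Y|X)}{Q(Y)}\right].$$

Let $M_0(n)$ be the largest size of a zero-error code of length $n$. By supermultiplicativity,

$$\mathrm C_0:=\sup_n\tfrac1n\log M_0(n)=\lim_n\tfrac1n\log M_0(n).$$

A code $f$ of length $n$ consists of codewords $\mathbf x(1),\dots,\mathbf x(M)$, counted with multiplicity. Its average error probability under an optimal decoder is $\bar e(f)$. The code is *over* $\mathcal A\subset\mathcal X$ if its codewords lie in $\mathcal A^n$. It has *backoff at most* $\ell$, where $\ell\ge0$, if $M\ge e^{n\mathrm C-\ell}$. Thus rate $\mathrm C-\epsilon_n$ corresponds to $\ell=n\epsilon_n$.

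Let $\bar e^*_{\mathcal A}(n,\ell)$ be the infimum of $\bar e(f)$ among codes over $\mathcal A$ with length $n$ and backoff at most $\ell$, and put $\bar e^*:=\bar e^*_{\mathcal X}$. If $f$ has backoff at most $\ell$ and a subcode $f'$ retains at least a fraction $\theta$ of the messages, then

$$f'\text{ has backoff at most }\ell+\log(1/\theta),\qquad\bar e(f)\ge\theta\,\bar e(f').\tag{2}$$

Call a letter $x$ *flat* if

$$W(y|x)=e^{\mathrm C}Q(y)\quad\text{for all }y\in S_x.\tag{3}$$

A flat letter satisfies $Q(S_x)=e^{-\mathrm C}$. For $\mathcal A\subset\mathcal X$, let $\Pi(\mathcal A)$ be the set of $P\in\mathcal P(\mathcal X)$ that are supported on flat letters of $\mathcal A$ and satisfy $\sum_xP(x)W_x=Q$. Define

$$\mathcal A^*:=\bigcup_{P\in\Pi(\mathcal A)}\mathcal S(P).$$

The set $\Pi(\mathcal X)$ consists of the capacity-achieving distributions whose information density has zero variance. Hence $\sigma^2(W)=0$ if and only if $\mathcal X^*\ne\emptyset$.

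Let $\mathcal A$ be a set of flat letters. A letter $a\in\mathcal A$ is *blocked in* $\mathcal A$ if

$$Q\notin\operatorname{span}\{W_z:\ z\in\mathcal A,\ z=a\text{ or }S_z\cap S_a=\emptyset\}.\tag{4}$$

In words, the sets $S_z$ disjoint from $S_a$ cannot cover the complement of $S_a$ evenly, even with signed weights. The negation of (4) is a signed analogue of the weak tiling property of Lev and Matolcsi [17].

Suppose that $\sigma^2(W)=0$. Starting from $\mathcal A_0:=\mathcal X^*$, define

$$\mathcal B_h:=\{a\in\mathcal A_h:\ a\text{ is blocked in }\mathcal A_h\},\qquad\mathcal A_{h+1}:=(\mathcal A_h\setminus\mathcal B_h)^*.\tag{5}$$

These sets decrease, so the recursion stabilizes within $|\mathcal X|$ steps. The *depth* $d(W)$ is the least $h$ with $\mathcal A_h=\emptyset$, and it is infinite if there is none.

### B. Statement of the Main Result

We consider sequences $\{\epsilon_n\}$ satisfying

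$$\text{(i) }\epsilon_n\to0,\qquad\text{(ii) }n\epsilon_n\to\infty.\tag{6}$$

Condition (ii) is weaker than the condition $\epsilon_n\sqrt n\to\infty$ of [1].

The direct part is the classical random coding bound ([9, Sec. 5.6]; see also [4]). The converse, Theorem 2.2, is the main result.

*Theorem 2.1:* If $\sigma^2(W)=0$ and $0\le\ell\le n\mathrm C$, then $\bar e^*(n,\ell)\le e^{-\ell}$. Moreover, some code of length $n$ and backoff at most $\ell$ has maximal error probability at most $8e^{-\ell}$.

*Theorem 2.2:* Let $\mathrm C>0$, $\sigma^2(W)=0$ and $d:=d(W)<\infty$. There are positive constants $K$ and $s_0$ such that

$$\bar e^*(n,\ell)\ge\exp\left\{-\ell\left(1+Ks^{-1/d}\right)\right\}\quad\text{whenever }s:=\min\left\{\ell,\log\frac n\ell\right\}\ge s_0.\tag{7}$$

Consequently, for every sequence satisfying (6),

$$\lim_{n\to\infty}\frac1{n\epsilon_n}\log\bar e^*(n,n\epsilon_n)=-1,\tag{8}$$

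and the same limit holds for the least maximal error probability.

Without the depth assumption we have the following weaker statement, which follows from the method of [10].

*Theorem 2.3:* Let $\mathrm C>0$ and $\sigma^2(W)=0$, and let $w$ be the least positive entry of $W$.

1) If $\mathrm C_0<\mathrm C$, then for every sequence satisfying (6),
$$-\frac{\log(1/w)}{\mathrm C-\mathrm C_0}\le\liminf_{n\to\infty}\frac{\log\bar e^*(n,n\epsilon_n)}{n\epsilon_n}\le\limsup_{n\to\infty}\frac{\log\bar e^*(n,n\epsilon_n)}{n\epsilon_n}\le-1.$$
2) If $\mathrm C_0=\mathrm C$, then $\bar e^*(n,n\epsilon_n)=0$ for some sequence with $\epsilon_n\to0$ and $\epsilon_n\sqrt n\to\infty$.

Together with [1], Theorem 2.2 settles two classes of channels completely.

*Corollary 2.1:* Let $\mathrm C>0$, and suppose that $\mathrm C_0=0$ or that the capacity-achieving input distribution is unique. Let $\epsilon_n>0$, $\epsilon_n\to0$ and $\epsilon_n\sqrt n\to\infty$. Exactly one of the following holds.

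1) $\sigma^2(W)>0$, and $\bar e^*(n,n\epsilon_n)$ is given by (1).
2) $\sigma^2(W)=0$, $d(W)=1$, and $\bar e^*(n,n\epsilon_n)=\exp\{-(1+o(1))n\epsilon_n\}$.
3) $\sigma^2(W)=0$, there are $e^{\mathrm C}$ letters whose sets $S_x$ are pairwise disjoint, and $\bar e^*(n,n\epsilon_n)=0$.

*Remark 2.1:* The bound (7) is uniform in $n$ and $\ell$. If $d=1$, $n\epsilon_n\to\infty$ and $n\epsilon_n/\log n$ is bounded, it gives $\bar e^*(n,n\epsilon_n)=\Theta(e^{-n\epsilon_n})$. At the other extreme, take $\ell=n(\mathrm C-R)$ with $R$ fixed and close to $\mathrm C$. For finite $d$, the reliability function then satisfies

$$\mathrm C-R\le\mathrm E(R)\le(\mathrm C-R)\left(1+K\left[\log\frac1{\mathrm C-R}\right]^{-1/d}\right),$$

so its slope at capacity is $-1$. ◇

*Remark 2.2:* Graphs illustrate the notion of depth. Let the inputs be the edges of a graph on $\mathcal Y$, and let the output be a uniformly chosen endpoint of the input. In the following three examples $Q$ is uniform, $\mathrm C=\log(|\mathcal Y|/2)$ and $\mathcal X^*=\mathcal X$.

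- An odd cycle has linearly independent rows, so every edge is blocked and the depth is one.
- The cycle on $\{0,\dots,6\}$ with the chords $02$, $24$ and $46$ has depth two. Deleting the endpoints of a chord isolates a vertex, so the chords are blocked. Deleting the endpoints of a cycle edge leaves a connected nonbipartite graph, whose edge indicators span $\mathbb R^5$. Hence $\mathcal A_1$ is the seven-cycle.
- The complete graph on five vertices has infinite depth, because $Q=\frac25W_{12}+\frac15(W_{34}+W_{35}+W_{45})$ and likewise for every edge.

In the last example, Theorem 2.3 shows that the conjectured order holds if and only if the complement of the Petersen graph has Shannon capacity below $5/2$. The Lovász number of that graph is exactly $5/2$, and we do not know whether the inequality holds; see [18] for this family of graphs. ◇

### C. Auxiliary Results

The following lemmas use standard arguments. The first two are in the style of Wolfowitz's converse [19]. The third combines a random choice of coordinates with the splitting inequality of [10, Theorem 1]. Define

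$$\imath(\mathbf x;\mathbf y):=\sum_{j=1}^n\left[\log\frac{W(y_j|x_j)}{Q(y_j)}-\mathrm C\right].$$

*Lemma 2.1:*

1) There is $\gamma\in(0,1)$ such that $W^n\{\imath(\mathbf x;\mathbf Y)\le0\,|\,\mathbf x\}\ge\gamma$ for all $n$ and $\mathbf x\in\mathcal X^n$.
2) Consider a code of length $n$ with $M$ messages and a decoder that outputs a list of at most $L$ messages. For every real $v$, the average probability that the list misses the transmitted message is at least
$$\min_iW^n\{\imath(\mathbf x(i);\mathbf Y)\le-v\,|\,\mathbf x(i)\}-\frac LMe^{n\mathrm C-v}.$$

*Lemma 2.2:* Let $g:\mathcal Y\to[-1,1]$ satisfy $\mathrm E_Qg=0$, and let $\tau>0$. Let $f$ be a code over flat letters with length $n$ and backoff at most $\ell$. If every codeword satisfies $\sum_j\mathrm E_{W_{x_j}}g\ge\tau n$, and $n\tau^2\ge8(\ell+2)$, then $\bar e(f)\ge1/2$.

*Proof:* Both lemmas are proved in Appendix A. ∎

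*Lemma 2.3:* (Shortening). Let $\emptyset\ne\mathcal A\subset\mathcal X$ and $0\le\beta\le1/4$, and let $m$ be an integer with $1\le m\le n/2$. Let $f$ have length $n$ and backoff at most $\ell$. If at least half of its codewords have at most $\beta n$ entries outside $\mathcal A$, then

$$\bar e(f)\ge e^{-\Delta}\,\bar e^*_{\mathcal A}(m,\ell+\Delta),\qquad\Delta:=4\beta m+\log(4/\gamma).$$

*Proof:* See Appendix B. ∎

## III. PROOF OF THE RESULTS

### A. Proof of Theorem 2.1

Fix $P\in\Pi(\mathcal X)$. By (3), $P\{x:y\in S_x\}=e^{-\mathrm C}$ for every $y$. Draw $M=\lceil e^{n\mathrm C-\ell}\rceil$ codewords independently from $P^n$, and decode to any codeword that can produce the received sequence. Each incorrect codeword can produce it with probability $e^{-n\mathrm C}$. The expected error probability is therefore at most $(M-1)e^{-n\mathrm C}\le e^{-\ell}$.

For the second claim, draw $2M$ codewords and keep the better half. Since $M\le2e^{n\mathrm C-\ell}$, some resulting code has maximal error probability at most $4Me^{-n\mathrm C}\le8e^{-\ell}$. ∎

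### B. Proof of Theorem 2.2

The proof has three steps. We first bound the error probability of a code that uses a blocked letter often. We then show that every letter discarded in (5) either forces a similar bound or is rare enough to be removed by shortening. Finally, we follow the recursion (5) backwards.

*Lemma 3.1:* (Blocked Letter). Let $\mathcal A$ be a set of flat letters, and let $a$ be blocked in $\mathcal A$. There is $K_0\ge1$ with the following property. Let $f$ be a code over $\mathcal A$ with length $n$ and backoff at most $\ell$, each of whose codewords contains $a$ at least $k$ times. If the integers $1\le r\le k$ satisfy

$$\binom kr\ge4K_0^r\,e^{\ell},\tag{9}$$

then

$$\bar e(f)\ge\frac{e^{-\ell}}{8K_0^r}\left[\binom kr\Big/\binom nr\right]^2.\tag{10}$$

*Proof:* Put $q:=e^{-\mathrm C}$. By (4), some linear functional takes the value $q$ at $Q$ and vanishes on the span in (4). In view of (3), this gives $u:\mathcal Y\to\mathbb R$ with

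$$\mathrm E_Qu=q,\qquad\mathrm E_Q[u\mathbf 1_{S_z}]=0\ \text{ for all }z\in\mathcal A\text{ with }z=a\text{ or }S_z\cap S_a=\emptyset.\tag{11}$$

Set $b:=\max\{1,\max_y|u(y)|\}$, $q_0:=\min_yQ(y)$ and $K_0:=b^2/q_0^2$.

Write $p:=\bar e(f)$ and $\delta:=Mq^n\ge e^{-\ell}$. We may assume that $p\le1/2$, since otherwise (10) is immediate. In this proof, $\mathbf Y$ has distribution $Q^n$.

Call $\prod_jS_{x_j(i)}$ the *box* of message $i$, and let $N(\mathbf y)$ be the number of messages whose box contains $\mathbf y$. Each box has probability $q^n$, so $\mathrm EN=\delta$. Given message $i$, the likelihood of $\mathbf y$ is $q^{-n}Q^n(\mathbf y)$ on its box and zero elsewhere. An optimal decoder therefore succeeds with probability $Q^n\{N\ge1\}/\delta$. It follows that

$$Q^n\{N\ge1\}=(1-p)\delta,\qquad Q^n\{N\ge2\}\le\mathrm EN-Q^n\{N\ge1\}=p\delta.\tag{12}$$

For each $r$-element set $T\subset\{1,\dots,n\}$, define

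$$G_T:=\{\mathbf y:\text{ for some }i,\ x_j(i)=a\text{ for all }j\in T\text{ and }y_j\in S_{x_j(i)}\text{ for all }j\notin T\},$$

$$F_T:=\mathbf 1_{G_T}(\mathbf Y)\prod_{j\in T}u(Y_j),\qquad F:=\sum_TF_T.$$

We will compare the first two moments of $F$.

*The mean.* The event $G_T$ depends only on $\mathbf Y_{T^c}$, and $\mathrm E_Qu=q=Q(S_a)$. Hence

$$\mathrm EF_T=q^rQ^n(G_T)=Q^n\big(G_T\cap\{y_j\in S_a\text{ for all }j\in T\}\big).$$

The last set is the union of the boxes of the codewords that equal $a$ throughout $T$. Every $\mathbf y$ with $N(\mathbf y)\ge1$ lies in at least $\binom kr$ of these unions. By (12) and (9),

$$\mu:=\mathrm EF\ge\binom kr\frac\delta2\ge2K_0^r.\tag{13}$$

*The diagonal terms.* Since $q\ge q_0$,

$$\sum_T\mathrm EF_T^2\le b^{2r}\sum_TQ^n(G_T)=(b^2/q)^r\mu\le K_0^r\mu.\tag{14}$$

*The cross terms.* Fix $T\ne T'$ and put $J:=T\cup T'$. Call $\mathbf y_{J^c}$ *crowded* if it has a completion $\mathbf y$ with $N(\mathbf y)\ge2$. Each completion has conditional probability at least $q_0^{2r}$, so (12) gives

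$$\Pr\{\mathbf Y_{J^c}\text{ is crowded}\}\le q_0^{-2r}p\delta.\tag{15}$$

We claim that

$$\mathrm E[F_TF_{T'}\,|\,\mathbf Y_{J^c}=\mathbf y_{J^c}]=0\quad\text{if }\mathbf y_{J^c}\text{ is not crowded.}\tag{16}$$

Fix such a $\mathbf y_{J^c}$, and let $\mathcal L$ be the set of messages $i$ with $y_j\in S_{x_j(i)}$ for all $j\notin J$. Any two distinct $i,i'\in\mathcal L$ are *separated* at some $j\in J$, meaning that $S_{x_j(i)}\cap S_{x_j(i')}=\emptyset$.

Let $\mathcal L_T$ consist of the messages in $\mathcal L$ whose codewords equal $a$ throughout $T$. Two such codewords agree on $T$, so they are separated in $J\setminus T$. Given $\mathbf y_{J^c}$, the union defining $G_T$ is therefore disjoint, and

$$F_T=\sum_{i\in\mathcal L_T}\ \prod_{j\in T}u(Y_j)\prod_{j\in J\setminus T}\mathbf 1_{S_{x_j(i)}}(Y_j).$$

The same formula holds for $T'$. By independence, the conditional expectation in (16) equals

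$$\big(\mathrm E_Qu^2\big)^{|T\cap T'|}\sum_{i\in\mathcal L_T}\sum_{i'\in\mathcal L_{T'}}\ \prod_{j\in T\setminus T'}\mathrm E_Q\big[u\mathbf 1_{S_{x_j(i')}}\big]\prod_{j\in T'\setminus T}\mathrm E_Q\big[u\mathbf 1_{S_{x_j(i)}}\big].$$

Every summand has a factor that vanishes by (11):

- If $i=i'$, take any $j$ in the nonempty set $T\setminus T'$. Then $x_j(i')=a$.
- If $i\ne i'$, take a separating coordinate $j$. It is not in $T\cap T'$, where both codewords equal $a$. If $j\in T\setminus T'$, then $x_j(i)=a$, so $S_{x_j(i')}\cap S_a=\emptyset$. The case $j\in T'\setminus T$ is symmetric.

This proves (16). Since $|F_TF_{T'}|\le b^{2r}$ everywhere, (15) and (16) yield

$$\mathrm E[F_TF_{T'}]\le K_0^r\,p\delta.\tag{17}$$

Combining (14) and (17),

$$\mu^2\le\mathrm EF^2\le K_0^r\mu+\binom nr^2K_0^r\,p\delta.$$

By (13), $K_0^r\mu\le\mu^2/2$. Thus

$$\binom nr^2K_0^r\,p\delta\ge\frac{\mu^2}2\ge\binom kr^2\frac{\delta^2}8,$$

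and (10) follows from $\delta\ge e^{-\ell}$. ∎

*Remark 3.1:* When $k$ is proportional to $n$, condition (9) can be met with $r$ of order $1+\ell/\log(n/\ell)$. The loss in (10) is exponential only in $r$, which is $o(\ell)$ under (6). This is why the constant in (8) does not depend on the channel. ◇

We turn to the second step. Call a triple $(n,\ell,s)$ *admissible* if $\ell\ge s$ and $n\ge\ell e^s$. For such a triple, any constant is $O(\ell/s)$.

Put $\theta:=1/(2|\mathcal X|)$. A letter is *$t$-frequent* in a code of length $n$ if at least a fraction $\theta$ of the codewords contain it at least $e^{-t}n$ times. If no letter of a set $\mathcal B$ is $t$-frequent, the union bound shows that

$$\text{at least half of the codewords have at most }|\mathcal X|e^{-t}n\text{ entries in }\mathcal B.\tag{18}$$

*Lemma 3.2:* (Frequent Letters). Let $(n,\ell,s)$ be admissible with $s$ sufficiently large, and let $1\le t\le s/4$. Let $f$ be a code over $\mathcal A$ with length $n$ and backoff at most $\ell$, in which $a$ is $t$-frequent.

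1) If $a$ is not flat, then $\bar e(f)\ge\theta^2e^{-\ell}$.
2) If all letters of $\mathcal A$ are flat and $a\notin\mathcal A^*$, then $\bar e(f)\ge\theta^2e^{-\ell}$.
3) If all letters of $\mathcal A$ are flat and $a$ is blocked in $\mathcal A$, then $\bar e(f)\ge\exp\{-\ell-O(\ell t/s)\}$.

*Proof:* Let $f'$ consist of the codewords containing $a$ at least $k:=\lceil e^{-t}n\rceil$ times, and note that $k\ge\ell e^{s/2}$. By (2), $\bar e(f)\ge\theta\bar e(f')$, and $f'$ has backoff at most $\ell':=\ell+\log(1/\theta)\le2\ell$.

1) For $Y\sim W_a$, the variable $\imath(a;Y)$ has nonpositive mean and is not almost surely zero. Hence there is $N_0$ such that a sum of $N_0$ independent copies is at most $-4$ with probability at least $1/e$. This follows from the law of large numbers if the mean is negative, and from the central limit theorem otherwise.

For large $s$, each codeword $\mathbf x$ of $f'$ has $\lceil\ell'/2\rceil$ disjoint groups of $N_0$ positions carrying $a$. Applying item 1) of Lemma 2.1 to the remaining positions gives

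$$W^n\{\imath(\mathbf x;\mathbf Y)\le-2\ell'\,|\,\mathbf x\}\ge\gamma e^{-\ell'/2-1}.$$

Item 2) of that lemma, with $L=1$ and $v=2\ell'$, gives

$$\bar e(f')\ge\gamma e^{-\ell'/2-1}-e^{-\ell'}\ge e^{-\ell'}=\theta e^{-\ell}$$

for large $s$.

2) The vector $Q-W_a$ is not a nonnegative combination of the vectors $W_z-Q$, $z\in\mathcal A$. Otherwise, rearranging and normalizing would give $P\in\Pi(\mathcal A)$ with $P(a)>0$. By Farkas' lemma, there is $g$ with $\mathrm E_{W_z}g\ge\mathrm E_Qg$ for all $z\in\mathcal A$, with strict inequality at $z=a$.

Shift and scale $g$ so that $\mathrm E_Qg=0$ and $|g|\le1$, and put $\eta:=\mathrm E_{W_a}g>0$. Lemma 2.2 applies to $f'$ with $\tau=\eta e^{-t}$, since $n\tau^2\ge\eta^2\ell e^{s/2}\ge8(\ell'+2)$ for large $s$. Thus $\bar e(f')\ge1/2\ge\theta e^{-\ell}$.

3) Take $r:=\lceil12\ell/s\rceil$. For large $s$ we have $r\le13\ell/s\le\ell\le k$ and $K_0\le e^{s/4}$. Therefore

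$$\binom krK_0^{-r}\ge\left(\frac k{rK_0}\right)^r\ge e^{sr/4}\ge e^{3\ell}\ge4e^{\ell'},$$

which is (9) for $f'$. Moreover,

$$\binom kr\Big/\binom nr\ge\frac{(k/r)^r}{(en/r)^r}\ge e^{-(t+1)r}.$$

Lemma 3.1 gives

$$\log\bar e(f')\ge-\ell'-\log8-r(\log K_0+2t+2)=-\ell-O(\ell t/s).\qquad∎$$

For an integer $\nu\ge1$, say that a nonempty set $\mathcal A$ has *property* $H_\nu$ if

$$\bar e^*_{\mathcal A}(n,\ell)\ge\exp\{-\ell-O(\ell s^{-1/\nu})\}$$

for all admissible $(n,\ell,s)$ with $s$ sufficiently large. To prove (7), it suffices to show that $\mathcal X$ has property $H_d$.

*Lemma 3.3:* (Rare Letters). Suppose that $\mathcal A$ has property $H_\nu$. Let $(n,\ell,t)$ be admissible with $t$ sufficiently large. Let $f$ have length $n$ and backoff at most $\ell$. If no letter outside $\mathcal A$ is $t$-frequent in $f$, then

$$\bar e(f)\ge\exp\{-\ell-O(\ell t^{-1/\nu})\}.$$

*Proof:* Set $\beta:=|\mathcal X|e^{-t}$ and $m:=\lceil\ell e^{t/2}\rceil$. For large $t$ we have $\beta\le1/4$ and $m\le n/2$. By (18), Lemma 2.3 applies, with

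$$\Delta\le8|\mathcal X|\,\ell e^{-t/2}+\log(4/\gamma)=O(\ell/t).$$

In particular $\ell+\Delta\le2\ell$, so $(m,\ell+\Delta,t/3)$ is admissible for large $t$. Property $H_\nu$ now gives

$$\log\bar e(f)\ge-\Delta-(\ell+\Delta)\big(1+O(t^{-1/\nu})\big)=-\ell-O(\ell t^{-1/\nu}).\qquad∎$$

*Lemma 3.4:* If $\mathcal A^*$ is nonempty and has property $H_\nu$, then $\mathcal A$ has property $H_\nu$.

*Proof:* Let $\mathcal A^\flat$ be the set of flat letters of $\mathcal A$, so that $(\mathcal A^\flat)^*=\mathcal A^*$. Take $t=s/4$ and consider a code over $\mathcal A^\flat$. If some letter outside $\mathcal A^*$ is $t$-frequent, apply item 2) of Lemma 3.2. Otherwise apply Lemma 3.3 to the set $\mathcal A^*$. In both cases we obtain the bound required for $\mathcal A^\flat$ to have property $H_\nu$.

Now consider a code over $\mathcal A$. If some letter outside $\mathcal A^\flat$ is $t$-frequent, apply item 1) of Lemma 3.2. Otherwise apply Lemma 3.3 to the set $\mathcal A^\flat$. ∎

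In the final step we prove by induction that

$$\mathcal A_{d-\nu}\text{ has property }H_\nu,\qquad\nu=1,\dots,d.\tag{19}$$

*Base case.* Since $\mathcal A_d=\emptyset$, the distribution $Q$ is outside the convex hull of the rows $W_z$ with $z\in\mathcal A_{d-1}\setminus\mathcal B_{d-1}$. By separation, there are $g:\mathcal Y\to[-1,1]$ and $\eta\in(0,1]$ such that $\mathrm E_Qg=0$ and $\mathrm E_{W_z}g\ge\eta$ for all these $z$. If there are no such $z$, take $g=0$ and $\eta=1$. Fix a constant $t\ge1$ with $|\mathcal X|e^{-t}\le\eta/4$.

Let $(n,\ell,s)$ be admissible with $s$ large, and let $f$ be a code over $\mathcal A_{d-1}$ with length $n$ and backoff at most $\ell$. If some letter of $\mathcal B_{d-1}$ is $t$-frequent, item 3) of Lemma 3.2 gives $\log\bar e(f)\ge-\ell-O(\ell/s)$. Otherwise, by (18), at least half of the codewords satisfy

$$\sum_j\mathrm E_{W_{x_j}}g\ge\eta\left(1-\frac\eta4\right)n-\frac\eta4n\ge\frac\eta2n.$$

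Since $n\ge\ell e^s$, Lemma 2.2 applies to this subcode with $\tau=\eta/2$. By (2), $\bar e(f)\ge1/4$. This proves (19) for $\nu=1$.

*Inductive step.* Suppose that (19) holds for some $\nu<d$, and put $h:=d-\nu-1$. By (5) and Lemma 3.4, $\mathcal A_h\setminus\mathcal B_h$ has property $H_\nu$. Choose $t:=s^{\nu/(\nu+1)}$. Then $t\le s/4$ for large $s$, and

$$t/s=t^{-1/\nu}=s^{-1/(\nu+1)}.$$

Consider a code $f$ over $\mathcal A_h$. If some letter of $\mathcal B_h$ is $t$-frequent, apply item 3) of Lemma 3.2. Otherwise apply Lemma 3.3 to the set $\mathcal A_h\setminus\mathcal B_h$. Either way,

$$\log\bar e(f)\ge-\ell-O\big(\ell s^{-1/(\nu+1)}\big),$$

which completes the induction.

Thus $\mathcal A_0=\mathcal X^*$ has property $H_d$, and so does $\mathcal X$ by Lemma 3.4. This proves (7). Under (6), the choice $\ell=n\epsilon_n$ gives $s=\min\{n\epsilon_n,\log(1/\epsilon_n)\}\to\infty$. Hence (7) and Theorem 2.1 imply (8) for both error criteria. ∎

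### C. Proof of Theorem 2.3

1) The upper bound follows from Theorem 2.1. For the lower bound, put $\ell:=n\epsilon_n$, $\Delta:=\log(4/\gamma)$ and

$$m:=\left\lceil\frac{\ell+\Delta+\log2}{\mathrm C-\mathrm C_0}\right\rceil.$$

A code of length $m$ with backoff at most $\ell+\Delta$ has at least $2e^{m\mathrm C_0}\ge2M_0(m)$ messages. Under a deterministic optimal decoder, at most $M_0(m)$ of them have zero conditional error probability. Each of the others has conditional error probability at least $w^m$. Hence $\bar e^*(m,\ell+\Delta)\ge w^m/2$.

For large $n$ we have $m\le n/2$. Lemma 2.3, with $\mathcal A=\mathcal X$ and $\beta=0$, gives $\bar e^*(n,\ell)\ge e^{-\Delta}w^m/2$. The claim follows because $m/\ell\to1/(\mathrm C-\mathrm C_0)$.

2) Take $\epsilon_n:=\max\{n^{-1/3},\ \mathrm C-\frac1n\log M_0(n)\}$. ∎

### D. Proof of Corollary 2.1

If $\sigma^2(W)>0$, then (1) is [1, Theorems 2.1 and 2.2]. Assume that $\sigma^2(W)=0$.

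Suppose that $\mathrm C_0=0$. No two sets $S_x$ are disjoint, so the span in (4) is that of $W_a$ alone. A flat letter has $Q(S_a)=e^{-\mathrm C}<1$, so $Q$ is not a multiple of $W_a$. Therefore $\mathcal B_0=\mathcal A_0$ and $d(W)=1$. Theorem 2.2 gives case 2).

Suppose instead that $P$ is the only capacity-achieving distribution. Then $\Pi(\mathcal X)=\{P\}$ and $\mathcal A_0=\mathcal S(P)$. The rows $W_x$, $x\in\mathcal A_0$, are linearly independent. Indeed, the coefficients of a linear dependence sum to zero, so adding a small multiple of them to $P$ would give another element of $\Pi(\mathcal X)$.

If $S_a\cap S_z\ne\emptyset$ for distinct $a,z\in\mathcal A_0$, then $a$ is blocked, because the unique expansion of $Q$ in these rows gives $W_z$ the coefficient $P(z)>0$. Since $P(a)>0$, the set $\Pi(\mathcal A_0\setminus\mathcal B_0)$ is empty. So $d(W)=1$, and case 2) holds.

Otherwise the sets $S_x$, $x\in\mathcal A_0$, partition $\mathcal Y$. Each has $Q$-probability $e^{-\mathrm C}$, so there are $e^{\mathrm C}$ of them. Then $\mathcal A_0^n$ is a zero-error code of rate $\mathrm C$, which is case 3). ∎

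## APPENDIX A
## PROOFS OF LEMMAS 2.1 AND 2.2

*Lemma 2.1, item 1).* Given $\mathbf x$, the mean of $\imath(\mathbf x;\mathbf Y)$ is nonpositive. It therefore suffices to bound $\Pr\{Z\le0\}$ from below, where $Z=\sum_jZ_j$ is its centered version.

The $Z_j$ are independent and bounded, and they have at most $|\mathcal X|$ different laws. Hence some $\kappa\ge3$, depending only on $W$, satisfies $\mathrm EZ_j^4\le\kappa(\mathrm EZ_j^2)^2$ for all $j$. With $V:=\mathrm EZ^2$, expanding the fourth power gives $\mathrm EZ^4\le\kappa V^2$.

If $V=0$, then $Z=0$ almost surely. Otherwise, Hölder's inequality $V\le(\mathrm E|Z|)^{2/3}(\mathrm EZ^4)^{1/3}$ and the Cauchy–Schwarz inequality give

$$\sqrt{V/\kappa}\le\mathrm E|Z|=2\,\mathrm E\big[|Z|\mathbf 1_{\{Z\le0\}}\big]\le2\sqrt{V\Pr\{Z\le0\}}.$$

We may take $\gamma:=1/(4\kappa)$.

*Lemma 2.1, item 2).* If $\imath(\mathbf x;\mathbf y)\le-v$, then $W^n(\mathbf y|\mathbf x)\le e^{n\mathrm C-v}Q^n(\mathbf y)$. At most $L$ messages are listed for each $\mathbf y$. The probability that the transmitted message is listed and satisfies $\imath\le-v$ is therefore at most $(L/M)e^{n\mathrm C-v}$. Subtracting this from $\Pr\{\imath\le-v\}$ gives the claim.

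*Lemma 2.2.* Let $H:=\{\mathbf y:\sum_jg(y_j)\ge\tau n/2\}$. By Hoeffding's inequality [20], a sum of $n$ independent $[-1,1]$-valued variables deviates from its mean by at least $v>0$ in a given direction with probability at most $e^{-v^2/(2n)}$. Thus, for every codeword $\mathbf x$,

$$Q^n(H)\le e^{-n\tau^2/8},\qquad W^n(H^c|\mathbf x)\le e^{-n\tau^2/8}.$$

Flatness gives $W^n(\cdot|\mathbf x)\le e^{n\mathrm C}Q^n$. Since the decoding regions are disjoint,

$$1-\bar e(f)\le e^{-n\tau^2/8}+\frac{e^{n\mathrm C}}MQ^n(H)\le(1+e^\ell)e^{-\ell-2}<\frac12.$$

## APPENDIX B
## PROOF OF LEMMA 2.3

Choose an $m$-element set $T$ of coordinates uniformly at random. If a codeword has $k\le\beta n$ entries outside $\mathcal A$, then $T$ avoids them with probability

$$\prod_{j=0}^{m-1}\left(1-\frac k{n-j}\right)\ge(1-2\beta)^m\ge e^{-4\beta m}.$$

Hence, for some $T$, the subcode $f'$ of codewords whose entries on $T$ all lie in $\mathcal A$ has size $M'\ge\frac12e^{-4\beta m}M$. Fix this $T$ and put

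$$L:=\left\lfloor\frac\gamma2M'e^{-(n-m)\mathrm C}\right\rfloor,\qquad p:=\bar e^*_{\mathcal A}(m,\ell+\Delta).$$

Then $L<M'$ and $L+1\ge e^{m\mathrm C-\ell-\Delta}$.

Fix an optimal decoder for $f'$ and a value $\mathbf y_{T^c}$ of positive probability. Order the messages so that their posterior probabilities given $\mathbf y_{T^c}$ satisfy $\pi_1\ge\dots\ge\pi_{M'}$, and set $\pi_{M'+1}:=0$. Let $e_i$ be the error probability conditioned on message $i$ and on $\mathbf y_{T^c}$.

For $k>L$, the first $k$ codewords restricted to $T$ form a code over $\mathcal A$ with backoff at most $\ell+\Delta$. The channel is memoryless, so freezing $\mathbf y_{T^c}$ in the decoder shows that $\sum_{i\le k}e_i\ge kp$. Summation by parts gives

$$\sum_i\pi_ie_i=\sum_{k=1}^{M'}(\pi_k-\pi_{k+1})\sum_{i\le k}e_i\ \ge\ p\sum_{k>L}k(\pi_k-\pi_{k+1})\ \ge\ p\sum_{i>L}\pi_i.$$

The average of $\sum_{i>L}\pi_i$ over $\mathbf Y_{T^c}$ is the error probability of a decoder that observes $n-m$ outputs and lists $L$ messages. By Lemma 2.1 with $v=0$, it is at least

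$$\gamma-\frac L{M'}e^{(n-m)\mathrm C}\ge\frac\gamma2.$$

Thus $\bar e(f')\ge\gamma p/2$, and (2) gives $\bar e(f)\ge\frac\gamma4e^{-4\beta m}p=e^{-\Delta}p$.
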